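# Ranking Vectors Clustering with Few Options: Doubly Exponential Lower Bounds and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the time needed to solve the $k$-centroids ranking vectors clustering problem (`KRC`) depends on the number of options $m$. Fattahi et al. (2025) observe that `KRC` is polynomial for fixed $m$, because all $2^{m!}$ sets of centroids can be enumerated. We show that the exponent $m!$ can be improved by a polynomial factor in $m$ and, under the Exponential Time Hypothesis (ETH), by no more. Every 3-SAT formula with $c\,(m-2)!$ clauses can be encoded as a `KRC` instance on $m$ options whose optimal $k$-means solution is known. This excludes time $2^{o((m-3)!)}$ under ETH, and time $2^{o((m-2)!)}$ under its almost-everywhere form. The reduction rests on a new theorem about induced subdivisions in the permutohedron. We also solve `KRC` in time $2^{\tilde O(m!/\sqrt m)}$. For instances of cost $O(m!)$, and for all instances under the Kendall distance, our algorithm takes time $2^{O((m-2)!\log^2m)}$, which matches the stronger lower bound up to the logarithmic factor.

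## 1. Introduction

We study the exact complexity of clustering rankings when there are many individuals and few options. In `KRC`, each of $n$ individuals ranks the same $m$ options. The task is to choose $k$ rankings, called centroids, that minimize the total squared Euclidean distance from the individuals to their nearest centroids. Fattahi et al. (2025) prove that `KRC` is NP-hard, solve the case $k=1$ by sorting, and approximate the general case by refining a solution of $k$-means clustering (`KMC`). They also note that `KRC` is polynomial for fixed $m$. The enumeration behind this observation takes time $2^{m!}(m!\,n)^{O(1)}$.

### 1.1. Motivating Question

The applications in Fattahi et al. (2025), such as ranking movie genres or urban development priorities, have small $m$ and very large $n$. In this regime, the dependence on $m$ decides whether exact clustering is possible. For one cluster, their closed-form solution replaces a search over $m!$ centroids by a single sort. Could similar structure reduce $2^{m!}$ to $2^{\mathrm{poly}(m)}$, or at least to $2^{2^{O(m)}}$?

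Their hardness proof cannot exclude the second possibility. It spends two options on each bit of a binary vector, so its instances have only $2^{m/2}$ relevant centroids. A lower bound close to $2^{m!}$ requires instances that use far more of the space of rankings.

### 1.2. Summary of Main Results

(i) We reduce 3-SAT with $c\,(m-2)!$ clauses to `KRC` with $m$ options. Hence, `KRC` is NP-hard with $m=O(\log n/\log\log n)$, and under ETH it needs time $2^{m!/m^{O(1)}}$. Both statements hold even if an optimal `KMC` solution is supplied with the input.

(ii) We locate the limit of polynomial-time solvability to within a constant number of options. Enumeration is polynomial while $m!\le\log_2n$. Under ETH, no polynomial-time algorithm handles four more options. Under almost-everywhere ETH, none handles three more.

(iii) We prove that every bipartite graph with maximum degree three and at most $c\,(m-2)!$ vertices has an induced subdivision in the graph of adjacent swaps on $m$ options.

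(iv) We give an exact algorithm whose exponent is $o(m!)$. It nearly matches the lower bound for low-cost instances of `KRC` and for all instances of the $k$-Kemeny problem. For general `KRC`, a gap remains between the exponents $m!/m^2$ and $\tilde O(m!/\sqrt m)$.

Section 2 discusses related work. Sections 3, 4, and 5 present the lower bounds, the embedding theorem, and the algorithm, and Section 6 concludes. The proofs appear in Appendix A.

**Notation.** We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are in base two, and $\tilde O$ hides powers of $\log m$. A graph is *subcubic* if its maximum degree is at most three.

## 2. Literature Review

### 2.1. Theory and Algorithms

The closest work is Fattahi et al. (2025). The analogous problem for the Kendall distance, $k$-Kemeny, was introduced by Faliszewski et al. (2023) and studied further by Faliszewski et al. (2025). Their reductions from covering and hypercube problems also use a pair of options for each set or coordinate. To the best of our knowledge, neither an exponent $o(m!)$ nor a lower bound excluding time $2^{2^{O(m)}}n^{O(1)}$ was known for either problem.

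Fomin et al. (2022) solve $k$-median and $k$-means on $n$ points in time $O^*(1.89^n)$ when centers are input points, and in time $O^*(2^n)$ with separate candidate centers. Since there can be $m!$ distinct observations, these bounds remain exponential in $m!$. They also derive an ETH lower bound for general metrics from Dominating Set. We use the same connection to domination, and our main task is to realize the graph with few options.

Lower bounds based on wiring a graph into a grid appear in de Berg et al. (2020) and, for clustering, in Cohen-Addad et al. (2026). There, the dimension is fixed and the coordinates grow. Our algorithm guesses a separator of the unknown solution, an idea used for planar facility location by Marx and Pilipczuk (2022).

### 2.2. Graph Embeddings

Benjamini et al. (2025) show that every graph with $c\,2^d/d$ edges and no isolated vertices is a minor of the $d$-dimensional hypercube. Hogan et al. (2025) prove that this order is optimal. We borrow their idea of reserving some coordinates to record time. However, a minor does not suffice here, because an unintended adjacency changes the clustering cost. We need an induced subgraph of a host of degree $m-1$, and we cannot afford to lose a factor of $m$.

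We also use routing through a random intermediate point (Valiant 1982), derandomization by conditional expectations (Raghavan 1988), and orthogonal drawing with vertices on a diagonal (Eades et al. 2000).

## 3. `KRC`: Formulation and Lower Bounds

Let $\mathcal X_m$ denote the set of *ranking vectors*, that is, the permutations of $(1,\dots,m)$. The Kendall distance $d_\tau(\mathbf x,\mathbf y)$ is the number of pairs of options that $\mathbf x$ and $\mathbf y$ order differently.

**Definition 1 (Clustering Problems).** Given observations $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X_m$, not necessarily distinct, and an integer $k$, the `KRC` problem asks for
$$v^*_{\mathtt{KRC}}=\min_{\mathcal C\subseteq\mathcal X_m,\ |\mathcal C|\le k}\ \sum_{i=1}^n\min_{\mathbf y\in\mathcal C}\|\mathbf x_i-\mathbf y\|^2 .$$
The `KMC` problem allows $\mathcal C\subseteq\mathbb R^m$. The $k$-Kemeny problem keeps $\mathcal C\subseteq\mathcal X_m$ and replaces the squared distance by $d_\tau$.

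**Definition 2 (Exponential Time Hypotheses).** ETH states that, for some $\delta>0$, every 3-SAT algorithm has worst-case time at least $2^{\delta M}$ on formulas with at most $M$ clauses, for infinitely many $M$. *Almost-everywhere ETH* is the stronger statement that this holds for all sufficiently large $M$.

This form of ETH is equivalent to the usual one by the sparsification lemma (Impagliazzo et al. 2001). Our main result is an unconditional reduction.

**Theorem 1 (Encoding 3-SAT with Few Options).** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$. From any 3-SAT formula with at most $c\,(m-2)!$ clauses, one can compute in time $(m!)^{O(1)}$:*

- *a `KRC` instance with $m$ options and $n\le3\,m!$ observations;*
- *an optimal `KMC` solution of this instance;*
- *an integer $u\le m!$ such that the formula is satisfiable if and only if $v^*_{\mathtt{KRC}}\le4u$.*

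*The same instance has $k$-Kemeny cost at most $2u$ if and only if the formula is satisfiable.*

**Corollary 1 (Running Time Lower Bounds).** *The following hold for both `KRC` and $k$-Kemeny, even if an optimal `KMC` solution is part of the input.*

*(a) The problem is NP-hard with $m=O(\log n/\log\log n)$.*

*(b) Under ETH, it cannot be solved in time $2^{o((m-3)!)}n^{O(1)}$.*

*(c) Under almost-everywhere ETH, it cannot be solved in time $2^{o((m-2)!)}n^{O(1)}$.*

Parts (b) and (c) use the same reduction. They differ because ETH allows all hard formula sizes to lie just above $c\,(m-3)!$, where rounding up to the next factorial costs a factor of about $m$.

**Corollary 2 (Limit of Polynomial Solvability).** *Let $m_*(n)$ be the largest integer whose factorial is at most $\log n$. Then `KRC` is solvable in polynomial time on instances with $m\le m_*(n)$. It is not solvable in polynomial time on instances with $m\le m_*(n)+4$ under ETH, or with $m\le m_*(n)+3$ under almost-everywhere ETH.*

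## 4. The Permutohedron: Induced Subdivisions of Subcubic Graphs

**Definition 3 (Permutohedron Graph).** The graph $\mathcal P_m$ has vertex set $\mathcal X_m$. Two ranking vectors are adjacent if they differ by exchanging two consecutive ranks.

The graph $\mathcal P_m$ is bipartite, because adjacent permutations have opposite signs. Its shortest-path distance is $d_\tau$. The entries of $\mathbf x-\mathbf y$ are integers with sum zero, so $\|\mathbf x-\mathbf y\|^2$ is even. Hence, for distinct $\mathbf x,\mathbf y\in\mathcal X_m$,
$$\|\mathbf x-\mathbf y\|^2=2\ \text{ if they are adjacent},\qquad \|\mathbf x-\mathbf y\|^2\ge4\ \text{ otherwise}.\tag{1}$$

**Theorem 2 (Induced Subdivisions).** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $m$. Let $G$ be a simple bipartite subcubic graph with no isolated vertices and at most $c_0(m-2)!$ vertices. Then $G$ has a subdivision $H$, with every edge replaced by a path of length $2$ modulo $3$, such that $\mathcal P_m$ contains $24$ induced copies of $H$ that are pairwise disjoint and non-adjacent. The copies can be computed in time $(m!)^{O(1)}$.*

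Two typical rankings are $\Theta(m^2)$ swaps apart. Thus, $\Theta((m-2)!)$ paths of typical length occupy a constant fraction of $\mathcal X_m$, and yet each of their interior vertices may have only two neighbors in $H$.

The proof sets aside four options as *markers*, whose positions serve as coordinates in a four-dimensional grid. We first route all edges with bounded congestion, using only one swap position for the remaining options in each grid cell. A parity argument then shows that a constant number of colors separates the routes, although the degree of $\mathcal P_m$ grows with $m$.

## 5. Exact Algorithm: Improving on Enumeration

Consider a solution that assigns identical observations to the same centroid.

**Definition 4 (Spread).** For a centroid $\mathbf y$, let $D(\mathbf y)$ be the set of pairs of options that $\mathbf y$ orders differently from at least one observation assigned to it. The *spread* of the solution is $\sum_{\mathbf y}|D(\mathbf y)|$.

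If the spread is small, then splitting $\mathcal X_m$ by a few pairwise comparisons cuts few clusters. Algorithm 1 guesses the centroids of those clusters and treats the parts independently.

> **Algorithm 1** Enumeration by Blocks
>
> **Inputs:** The observations, the number $k$, and a spread bound $W\ge m!$.
>
> 1. Set $t=\lceil2\log m\rceil$ and $b=\min\{m!,\lfloor tW/\binom m2\rfloor\}$. If $2t>m$, use plain enumeration.
> 2. For every choice of $t$ disjoint pairs of options and every $Z\subseteq\mathcal X_m$ with $|Z|\le\min\{b,k\}$:
>    - Partition $\mathcal X_m$ into $2^t$ *blocks* according to the order of the chosen pairs.
>    - For each block $X$ and each $j\le|X|$, find by enumeration a set $Y\subseteq X$ with $|Y|\le j$ that minimizes the cost of serving the observations in $X$ from $Z\cup Y$.
>    - Allocate at most $k-|Z|$ centroids among the blocks by dynamic programming.
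>
> **Output:** The cheapest set of centroids found.

**Proposition 1 (Correctness and Running Time).** *For `KRC` and for $k$-Kemeny, Algorithm 1 returns a feasible solution in time $2^{O(Wm^{-2}\log^2m)}n^{O(1)}$. The solution is optimal if some optimal solution has spread at most $W$.*

**Proposition 2 (Bounds on the Spread).** *Every `KRC` instance has an optimal solution whose spread is at most $v^*_{\mathtt{KRC}}$ and is also $O(m!\,m^{3/2}\sqrt{\log m})$. Every $k$-Kemeny instance has an optimal solution of spread at most $m!$.*

**Theorem 3 (Upper Bounds).** *Up to a factor $n^{O(1)}$, the following running times are achievable.*

*(a) `KRC` can be solved in time $2^{O(m!\,m^{-1/2}\log^{5/2}m)}$.*

*(b) For every fixed $C\ge1$ and any given $B\le C\,m!$, one can decide whether $v^*_{\mathtt{KRC}}\le B$ in time $2^{O((m-2)!\log^2m)}$.*

*(c) $k$-Kemeny can be solved in time $2^{O((m-2)!\log^2m)}$.*

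The threshold in Theorem 1 is at most $4\,m!$. Therefore, under almost-everywhere ETH, part (b) with $C\ge4$ and part (c) are optimal up to the factor $\log^2m$ in the exponent.

## 6. Conclusion and Future Work

Under ETH, the best dependence on $m$ for exact `KRC` is $2^{m!/m^{\Theta(1)}}$, and an optimal `KMC` solution does not change this. These results are asymptotic. The constants in Theorem 2 are large and the hard instances have large $k$, so the results do not predict running times for the values $m\le8$ tested by Fattahi et al. (2025).

We have not determined the power of $m$ for general `KRC`. If every instance had an optimal solution of spread $\tilde O(m!)$, then Algorithm 1 would attain the exponent $\tilde O((m-2)!)$. Our proof for the Kendall distance uses shortest paths in $\mathcal P_m$ and does not extend to the squared Euclidean distance.

## Appendix A. Technical Lemmas and Proofs

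### A.1. Proof of Theorem 1

The proof uses Theorem 2, which is proved independently in Section A.3. We first recall a standard fact.

**Lemma 1 (Triple Subdivision).** *Replacing an edge $vw$ by a path $v,a,b,c,w$ increases the domination number by exactly one.*

*Proof.* Given a dominating set of the old graph, add $c$ if it contains $v$, add $a$ if it contains $w$ but not $v$, and add $b$ otherwise.

Conversely, a dominating set of the new graph meets $\{a,b,c\}$. If it contains at least two of these vertices, replace them by $v$. If it contains only $b$, delete $b$. If it contains only $a$, then it contains $w$, and we delete $a$. The case of $c$ is symmetric. In each case, we obtain a smaller set that dominates the old graph. ∎

*Proof of Theorem 1.*

**Step 1: From formulas to domination.** Let the formula have $M$ clauses. For a variable with $t$ occurrences, create a cycle $T_1U_1F_1\cdots T_tU_tF_t$. Create one vertex for each clause. Join the clause containing the $i$th occurrence to $T_i$ if that occurrence is positive, and to $F_i$ otherwise. The resulting graph $G_0$ is subcubic and has at most $10M$ vertices and $12M$ edges. Let $\gamma_0$ be the total number of occurrences.

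The closed neighborhoods of the vertices $U_i$ are disjoint. Hence, a dominating set of size at most $\gamma_0$ contains exactly one vertex from each of them and no clause vertex. It therefore takes every third vertex of each cycle: all the $T_i$, all the $U_i$, or all the $F_i$. Setting a variable to true exactly when its $T_i$ are taken satisfies every clause. Conversely, a satisfying assignment gives a dominating set of size $\gamma_0$.

Subdivide every edge of $G_0$ once and apply Theorem 2, which is possible with $c=c_0/22$. In the resulting graph $H$, every edge of $G_0$ has become a path of length $1$ modulo $3$. Set
$$n_H=|V(H)|,\qquad \gamma=\gamma_0+\frac{n_H-|V(G_0)|}{3}\le\frac{n_H}3,\qquad u=n_H-\gamma .$$
By Lemma 1, the formula is satisfiable if and only if $H$ has a dominating set of size $\gamma$.

**Step 2: The instance.** Identify $H$ with one of its copies in $\mathcal P_m$. Let $\nu$ be its matching number, so that $\nu\le n_H/2\le u$.

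Every component of $H$ contains a cycle, so $H$ has at least $n_H$ edges. A greedy choice gives an induced matching with at least $n_H/13$ edges, since each chosen edge excludes at most $12$ others. The other $23$ copies thus contain an induced matching with $u-\nu$ edges. We call these edges *auxiliary pairs*.

The observations are two copies of each vertex of $H$ and three copies of each auxiliary vertex. Set $k=\gamma+2(u-\nu)$. There are exactly $k+u$ distinct observations.

**Step 3: The `KRC` value.** In any solution, at least $u$ distinct observations are not centroids. By (1), each costs at least $4$ if it lies in $H$, and at least $6$ if it is auxiliary.

Thus, the cost is at most $4u$ if and only if exactly $u$ distinct observations are not centroids, all of them lie in $H$, and each is adjacent to a centroid. In that case, the centroids are the auxiliary vertices together with $\gamma$ vertices of $H$. The latter dominate $H$, because no auxiliary vertex is adjacent to $H$. Conversely, a dominating set of size $\gamma$, together with the auxiliary vertices, has cost $4u$. The argument for $d_\tau$ is identical, with all costs halved.

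**Step 4: The `KMC` optimum.** Use a maximum matching of $H$ and the auxiliary pairs as clusters, and leave all other distinct observations alone. This gives $k$ clusters of total `KMC` cost $2\nu+3(u-\nu)=3u-\nu$.

To prove optimality, consider an optimal `KMC` solution that keeps identical observations together. Suppose a cluster has $t$ distinct vectors, among which $e$ pairs are adjacent. The `KMC` cost of $t$ points is the sum of their pairwise squared distances divided by $t$. All multiplicities are at least two, so by (1) the cluster costs at least
$$\frac2t\left(4\binom t2-2e\right)=4(t-1)-\frac{4e}t .$$

Since $\mathcal P_m$ is bipartite, $e\le t^2/4$, and the cost is at least $3(t-1)-1$. If the cluster contains no edge of $H$, then $e\le t/2$, and the cost is at least $3(t-1)$. This follows from the display when $t\ge3$ or $e=0$. The only remaining case is an auxiliary pair, which costs $3$.

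At most $\nu$ clusters contain an edge of $H$, and the values $t-1$ sum to at least $u$. The total cost is therefore at least $3u-\nu$. ∎

### A.2. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Given a formula with $M$ clauses, apply Theorem 1 with the least admissible $m$. For large $M$, we have $c\,(m-3)!<M\le c\,(m-2)!$. Hence, $m!\le m^3M/c$, and the reduction takes polynomial time.

Repeating all observations equally often scales all costs and preserves optimal centroids. We may therefore ensure $n\ge m!$, which proves (a). An algorithm as in (b) would solve 3-SAT in time $2^{o(M)}$ for all $M$. An algorithm as in (c) would do so along the sequence $M=\lfloor c\,(m-2)!\rfloor$. ∎

*Proof of Corollary 2.* If $m!\le\log n$, enumeration is polynomial. For the lower bounds, let $r\in\{3,4\}$ and repeat every observation of an arbitrary instance $2^{(m-r)!}$ times. The new instance has $n'$ observations and satisfies $m\le m_*(n')+r$. A polynomial-time algorithm for such instances would solve `KRC` in time $2^{O((m-r)!)}n^{O(1)}$. This contradicts Corollary 1(b) for $r=4$ and Corollary 1(c) for $r=3$. ∎

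### A.3. Proof of Theorem 2

We write a ranking as the sequence of options in increasing order of rank. Let $q=m-4$. A *list* is an ordering $\pi$ of the options $1,\dots,q$, and $\pi s_i$ is obtained by swapping its entries in positions $i$ and $i+1$. We call $\pi$ and $\pi s_i$ *adjacent*. The other four options are the markers.

Let $\Lambda=\lfloor q/4\rfloor$. For $\mathbf g\in[\Lambda]^4$, form the ranking $[\pi,\mathbf g]$ by inserting marker $r$ immediately after the entry of $\pi$ in position $(r-1)\Lambda+g_r$. We call this position the marker's *slot*. The four slots are distinct, so no two markers are neighbors. Consequently, $[\pi,\mathbf g]$ and $[\pi',\mathbf g']$ are adjacent in $\mathcal P_m$ exactly when one of the following holds:

- **(A1)** $\pi=\pi'$ and $\|\mathbf g-\mathbf g'\|_1=1$.
- **(A2)** $\mathbf g=\mathbf g'$ and $\pi'=\pi s_i$, where $i$ is not the slot of a marker.

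Call the two sides of $G$ *sources* and *targets*, and direct every edge from its source to its target. We repeatedly use König's theorem: a bipartite multigraph of maximum degree $\Delta$ has a proper edge coloring with $\Delta$ colors, computable in polynomial time.

A *$j$-sweep* replaces $\pi$ by $\pi s_ps_{p+1}\cdots s_{j-1}$ for some $p\le j$. It moves the entry in position $p$ to position $j$. A *round* consists of a $q$-sweep, a $(q-1)$-sweep, and so on down to a $1$-sweep.

**Lemma 2 (Balanced Routes).** *Let $q\ge2$ and $\mu\ge4q\log q$. Suppose each edge has a start list and an end list, and each list is the start of at most $\mu$ edges and the end of at most $\mu$ edges. Then every edge can be taken from its start to its end in two rounds so that, before and after each sweep, at most $2\mu$ edges have the same list.*

*Proof.* Exactly one round takes a list $\alpha$ to a list $\sigma$. When $j$ of its sweeps remain, the current list ends with the last $q-j$ entries of $\sigma$, and its first $j$ entries are ordered as in $\alpha$.

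Route an edge from its start $\alpha$ to its end $\beta$ through an independent, uniformly random list $\sigma$. Fix $j$ and a list $\pi$.

- In the first round, the edge has list $\pi$ with probability $j!/q!$ if $\alpha$ orders the first $j$ entries of $\pi$ as $\pi$ does, and with probability zero otherwise. There are $q!/j!$ such lists $\alpha$.
- In the second round, the probability is $1/j!$ if $\beta$ and $\pi$ share their last $q-j$ entries, and zero otherwise. There are $j!$ such lists $\beta$.

Thus, the number $X$ of edges with a given list at a given time is a sum of independent indicators with mean at most $\mu$. It follows that $\mathbb E\,2^X\le e^\mu$.

Let $\Phi$ be the sum of $2^X$ over all $q!$ lists and all $2q+1$ times. Fix the intermediate lists one at a time without increasing the conditional expectation of $\Phi$. This takes time polynomial in $q!$ and the number of edges. In the end, every $X$ satisfies
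$$X\le\mu\log e+\log\big((2q+1)\,q!\big)\le2\mu .\qquad∎$$

**Definition 5 (Layout).** A *cell* is a point $\mathbf z\in[L]^4$, and a *site* is a pair $(\pi,\mathbf z)$. A *layout* of $G$ gives each cell a label $i(\mathbf z)\in[q-1]$, each vertex a site, and each edge a nontrivial walk from the site of its source to the site of its target. A walk uses two kinds of steps:

- a *grid step* changes one coordinate of $\mathbf z$ by one;
- a *swap step* replaces $\pi$ by $\pi s_{i(\mathbf z)}$, and must lie between two grid steps.

The *congestion* is the largest total number of visits that the walks make to one site.

**Lemma 3 (Bounded Congestion).** *For every $\eta\in(0,1]$, there is $c_1>0$ such that the following holds for all large $q$ and all $L$ with $\eta q\le L\le q$. Every bipartite subcubic graph with at most $c_1q^2q!$ vertices has a layout of congestion at most $28$.*

*Proof.* Set $w=\lfloor L^3/(16q^2)\rfloor$ and $\mu=\lfloor wL/2\rfloor$. Then $1\le w\le L$ and $\mu=\Theta(q^2)$.

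**Step 1: Slabs and lanes.** A *slab* is a set of cells with fixed $z_3$ and with $bw<z_2\le(b+1)w$, where $0\le b<\lfloor L/w\rfloor$. There are $L\lfloor L/w\rfloor\ge8q^2/L$ slabs, and they form a rectangular array indexed by $(b,z_3)$. Order them row by row in alternating directions, so that consecutive slabs are neighbors in the array.

Each slab consists of $wL$ *lanes*, which are lines parallel to the first axis. Lane $(\ell,h)\in[w]\times[L]$ has $z_2=bw+\ell$ and $z_4=h$.

Assign lists to the vertices so that at most $\mu/3$ vertices have the same list. This is possible for small enough $c_1$. Route the edges by Lemma 2.

We view a $j$-sweep as offering the swaps $s_1,\dots,s_{j-1}$ in order. An edge declines the swaps before some $s_p$ and accepts all the rest. Split each sweep into at most $\lceil q/L\rceil$ *stages* of at most $L$ consecutive offers. There are at most $4q^2/L$ stages, so we can use consecutive slabs for the sources, the successive stages, and the targets.

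Place the sources at $z_1=L$ in their slab and the targets at $z_1=1$ in theirs. Vertices with the same list receive different lanes.

**Step 2: Walks within a stage.** For each sweep, form the bipartite multigraph in which each edge joins its list before the sweep to its list after the sweep. The degrees are at most $2\mu\le wL$. König's theorem gives each edge a lane index for this sweep such that edges sharing either list have different indices.

In the slab of a stage, label the cells having $z_1=r$ with the position of the $r$th offered swap. Label all remaining cells arbitrarily. Each edge follows its lane from $z_1=1$ to $z_1=L$ and makes the swap steps that it accepts.

Consider any moment in a sweep. An edge that has not yet accepted a swap still has its initial list. For an edge that has accepted one, the current list determines the final list. Hence, at most two edges share a list and a lane at that moment. Counting visits before and after an offer, each site is visited at most four times within a stage.

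**Step 3: Transfers between slabs.** Fix two consecutive slabs, and consider the edges whose list between these slabs is $\pi$. Each must move from $z_1=L$ in an old lane $(\ell,h)$ to $z_1=1$ in a new lane $(\ell',h')$. At most three of these edges share an old lane, and at most three share a new lane.

The bipartite multigraph joining each edge's $h$ to its $\ell'$ has maximum degree at most $3L$. Color it properly with $3L$ colors and reduce the colors modulo $L$. Each edge receives $r\in[L]$ such that at most three edges share $(r,h)$ and at most three share $(r,\ell')$. The edge then makes four moves:

1. It goes back along its old lane to $z_1=r$.
2. It adjusts $z_3$ and then $z_2$ to their new values.
3. It changes $z_4$ from $h$ to $h'$.
4. It follows its new lane to $z_1=1$.

A site visited in these moves determines, respectively, the old lane, $(r,h)$, $(r,\ell')$, or the new lane. A transfer therefore visits each site at most $12$ times, and it stays within the two slabs. Each slab takes part in at most two transfers, so the congestion is at most $4+2\cdot12=28$. ∎

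Cut each walk of such a layout at its grid steps, and call the pieces *waypoints*. A *plain* waypoint consists of one site, and a *swap* waypoint consists of the two sites of a swap step. Identify the first and last piece of each walk with the corresponding vertex of $G$. The grid steps become directed *links* between waypoints, and each link has a list. The waypoints and links form a subdivision of $G$, and each site belongs to at most $28$ waypoints.

Two distinct waypoints *conflict* if their cells are at $\ell_\infty$-distance at most three and some list of one is equal or adjacent to some list of the other. The number of conflicts of a waypoint can grow with $q$. Nevertheless, a constant number of colors suffices.

**Lemma 4 (Coloring the Conflicts).** *The waypoints can be colored with $\Gamma=4^5\cdot169$ colors so that conflicting waypoints have different colors.*

*Proof.* The *sign* of a plain waypoint is the sign of its list. The sign of a swap waypoint with lists $\{\pi,\pi s_i\}$ is the sign of the member whose entries in positions $i,i+1$ are increasing. The *type* of a waypoint records its cell modulo four, its sign, and whether it is plain. There are $4^5$ types.

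Let $a$ and $b$ be conflicting waypoints of the same type. Then they have the same cell $\mathbf z$. If they are plain, their lists are equal, because adjacent lists have opposite signs.

Suppose they are swap waypoints. Both use $s_i$ with $i=i(\mathbf z)$. If a list of $b$ were $\pi s_j$, with $\pi$ a list of $a$ and $|j-i|\ge2$, then the increasing members of $a$ and $b$ would differ by $s_j$. Their signs would then be opposite. Hence, $b$ contains one of the at most six lists $\pi,\pi s_{i-1},\pi s_{i+1}$, where $\pi$ ranges over the two lists of $a$.

In both cases, $a$ conflicts with at most $6\cdot28=168$ waypoints of its own type. Color each type greedily with its own $169$ colors. ∎

*Proof of Theorem 2.* Set $L=\lfloor\Lambda/(20\Gamma)\rfloor-1$ and apply Lemma 3 with $\eta=1/(100\Gamma)$. Since $(m-2)!\le2q^2q!$ for large $q$, we may take $c_0=c_1/2$. Let $\chi(a)\in\{0,\dots,\Gamma-1\}$ be the coloring from Lemma 4.

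**Step 1: Drawing the links.** Give a waypoint $a$ with cell $\mathbf z$ the position
$$\mathbf p(a)=20\big(\Gamma\mathbf z+\chi(a)\,(1,1,1,1)\big).$$
If $a$ is a swap waypoint and some marker has slot $i(\mathbf z)$ at this position, increase that marker's coordinate by one. Then
$$\text{the positions of conflicting waypoints differ by at least }19\text{ in every coordinate.}\tag{2}$$

Color the edges of $G$ properly with colors $d\in\{1,2,3\}$. Consider a link from $a$ to $b$ that lies on an edge of color $d$. Draw it as the lattice path from $\mathbf p(a)$ to $\mathbf p(b)$ that corrects the coordinates in the order $d,d+1,d+2,d+3$, modulo four.

The endpoints of a link conflict, so its drawing has four segments, each of length at least $19$. On a segment, one coordinate is *free*, and each of the other three is fixed at its value at one of the endpoints. All points within $\ell_\infty$-distance two of the drawings lie in $[\Lambda]^4$.

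If the link has list $\pi$, its *lift* consists of the rankings $[\pi,\mathbf g]$ with $\mathbf g$ on the drawing. By (A1), each lift is an induced path. By (A1) and (A2), two lifts can meet or be adjacent only if their lists are equal or adjacent. Steps 2 and 3 examine such pairs of links, with distances measured in $\ell_\infty$.

**Step 2: Links without a common endpoint.** We claim that their drawings are at distance at least $19$.

Suppose an endpoint of one link and an endpoint of the other have cells at distance at least four. The two cells of a link are at distance one, so in some coordinate the cells of the two links are separated by at least two. The claim follows from the definition of the positions.

Otherwise, each endpoint of one link conflicts with each endpoint of the other. Any two segments have a coordinate that is free in neither, and (2) gives the claim.

**Step 3: Links with a common endpoint $a$.** The waypoint $a$ and the other two endpoints are distinct and conflict pairwise. Read both drawings starting from $\mathbf p(a)$. The order of axes begins $(d,d+1)$ for an outgoing link of color $d$, and $(d+3,d+2)$ for an incoming one.

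At a vertex of $G$, the two links are both outgoing or both incoming, and they have different colors. At any other waypoint, one is incoming, one is outgoing, and they have the same color. In every case, the first axes $f$ and $f'$ are different, and the two orders do not begin $(f,f')$ and $(f',f)$.

Take segments $S$ and $S'$ of the two drawings at distance less than $19$. By (2), in each coordinate that is free in neither, both must still have the value of $\mathbf p(a)$.

Suppose $S$ is not the first segment of its drawing. Then its coordinate $f$ has already been corrected, so $f$ must be free in $S'$. Since $f\ne f'$, the segment $S'$ is not first either, so $f'$ is free in $S$. The two remaining coordinates are uncorrected in both segments. The orders therefore begin $(f,f')$ and $(f',f)$, a contradiction. By symmetry, $S$ and $S'$ are both first segments. These are perpendicular and meet only at $\mathbf p(a)$.

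If $a$ is plain, the two lifts therefore share the vertex $[\pi,\mathbf p(a)]$, and their union induces no additional edge. If $a$ is a swap waypoint, the lifts are disjoint, and (A2) gives exactly one edge between them. It joins $[\pi,\mathbf p(a)]$ to $[\pi s_i,\mathbf p(a)]$, and it exists because of the adjustment in Step 1. Hence, the union of all lifts induces a subdivision of $G$.

**Step 4: Lengths modulo three.** For each edge of $G$, take the second segment of its first link. By Steps 2 and 3, this segment is at distance at least $19$ from the drawing of every other link with an equal or adjacent list.

Choose consecutive points $\mathbf g,\mathbf g+\mathbf e,\mathbf g+2\mathbf e$ on the segment, at distance at least eight from its ends. Replace the two steps between them by $j$ steps along a perpendicular axis, two steps in direction $\mathbf e$, and $j$ steps back, where $j\in\{0,1,2\}$. The path remains induced. Every detour stays within distance two of its segment, so no adjacency arises with other segments or other detours. The length grows by $2j$, and we choose $j$ to make it $2$ modulo $3$. This gives $H$.

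**Step 5: The copies.** Permuting the names of the four markers gives $24$ induced copies of $H$. The markers appear in different orders in different copies, and no two markers are neighbors in any ranking used. A single swap therefore cannot lead from one copy to another. All steps of the construction take time $(m!)^{O(1)}$. ∎

### A.4. Proof of Proposition 1

*Proof.* Every set examined has at most $k$ centroids, and its true cost is at most the sum of the block costs computed for it.

Fix an optimal solution of spread at most $W$, and choose the $t$ disjoint pairs uniformly at random. Let $Z$ consist of the centroids $\mathbf y$ for which $D(\mathbf y)$ contains a chosen pair. Each chosen pair is uniform, so $\mathbb E|Z|\le tW/\binom m2$. Hence, some choice gives $|Z|\le b$. Every centroid outside $Z$ lies in the same block as all observations assigned to it. For this choice, the algorithm finds a solution of optimal cost.

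There are at most $m^{2t}$ choices of pairs. Since $b\ge m!/m^2$, there are at most $(e\,m!/b)^b\le(em^2)^b$ choices of $Z$. Each block has $m!/2^t\le b$ elements. All remaining work is polynomial in $m!$ and $n$. The total time is $2^{O(b\log m)}n^{O(1)}$, and $b=O(Wm^{-2}\log m)$. ∎

### A.5. Proof of Proposition 2

We use two published inequalities. First, $d_\tau(\mathbf x,\mathbf y)\le\|\mathbf x-\mathbf y\|_1$ for ranking vectors (Diaconis and Graham 1977). Second, a $\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr[F\le\mathbb EF-s]\le e^{-s^2/(2\lambda^2)}$ for $s\ge0$ (Ledoux 2001).

**Lemma 5 (Distance to a Large Set).** *Let $m\ge2$, and let $\mathcal C\subseteq\mathcal X_m$ satisfy $|\mathcal C|\ge m!/m$. For a uniformly random $\mathbf x\in\mathcal X_m$, the expected Euclidean distance from $\mathbf x$ to $\mathcal C$ is $O(m\sqrt{\log m})$.*

*Proof.* Let $\mathbf U$ be uniform on $[0,m+1]^m$, and let $\mathbf x$ be its vector of ranks. Then $\mathbf x$ is uniform and independent of the order statistics $U_{(j)}$, and $\|\mathbf U-\mathbf x\|^2=\sum_j(U_{(j)}-j)^2$. Since $U_{(j)}$ has mean $j$ and variance $j(m+1-j)/(m+2)$,
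$$\mathbb E\|\mathbf U-\mathbf x\|^2=\frac{m(m+1)}6\le\frac{m^2}2 .$$

Let $F$ be the distance from $\mathbf U$ to $\mathcal C$. Independence and Markov's inequality give
$$\Pr[F\le m]\ge\Pr[\mathbf x\in\mathcal C]\,\Pr[\|\mathbf U-\mathbf x\|\le m]\ge\frac1{2m}.$$

We can generate $\mathbf U$ by applying $m+1$ times the normal distribution function to each coordinate of a standard Gaussian vector. This map is $m$-Lipschitz, so Gaussian concentration gives $\mathbb EF\le m+m\sqrt{2\ln(2m)}$. The expected distance from $\mathbf x$ to $\mathcal C$ exceeds $\mathbb EF$ by at most $\mathbb E\|\mathbf U-\mathbf x\|\le m$. ∎

*Proof of Proposition 2.* Fix an optimal set of centroids $\mathcal C$ and an order on it. Assign every $\mathbf x\in\mathcal X_m$ to its first nearest centroid $\mathbf y(\mathbf x)$.

For `KRC`, the spread is at most the sum of $d_\tau(\mathbf x,\mathbf y(\mathbf x))$ over the distinct observations. Since the entries are integers,
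$$d_\tau(\mathbf x,\mathbf y)\le\|\mathbf x-\mathbf y\|_1\le\min\big\{\|\mathbf x-\mathbf y\|^2,\ \sqrt m\,\|\mathbf x-\mathbf y\|\big\}.$$
The first bound shows that the spread is at most $v^*_{\mathtt{KRC}}$. If $|\mathcal C|\ge m!/m$, the second bound and Lemma 5 show that it is $O(m!\,m^{3/2}\sqrt{\log m})$. Otherwise, the spread is at most $|\mathcal C|\binom m2\le m\cdot m!$.

For $k$-Kemeny, let $V(\mathbf y)$ be the set of all rankings assigned to $\mathbf y$. Suppose $\mathbf x\in V(\mathbf y)$ is at distance $d\ge1$ from $\mathbf y$, and let $\mathbf x'$ be the next vertex on a shortest path to $\mathbf y$. Any centroid within distance $d-1$ of $\mathbf x'$ is a nearest centroid of $\mathbf x$. It is therefore at distance exactly $d-1$ from $\mathbf x'$ and does not precede $\mathbf y$. Hence, $\mathbf x'\in V(\mathbf y)$, and $V(\mathbf y)$ is connected in $\mathcal P_m$.

Each edge of a spanning tree of $V(\mathbf y)$ reverses one pair of options, and every pair in $D(\mathbf y)$ is reversed by some tree edge. Thus, $|D(\mathbf y)|<|V(\mathbf y)|$. Summing over the centroids shows that the spread is at most $m!$. ∎

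### A.6. Proof of Theorem 3

*Proof.* Apply Propositions 1 and 2 with $W=O(m!\,m^{3/2}\sqrt{\log m})$ for (a), with $W=C\,m!$ for (b), and with $W=m!$ for (c). In (b), the output is always feasible, and it is optimal whenever $v^*_{\mathtt{KRC}}\le B$. Comparing its cost with $B$ therefore decides the question. ∎
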